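# A short proof of the learning rate of the least square algorithm in polynomial space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the error bound of Zhang, Cao and Xu for regularized least square regression over bounded polynomials. The proof combines the optimality condition of the estimator with one tangent line inequality and one application of Markov's inequality to an average over the hypothesis space. It needs no covering number, union bound, variance estimate or concentration theorem, and it improves every constant in the bound. An example explains how the radius of the hypothesis space has to be chosen.

**Keywords:** Learning theory; Least square regression; Rate of convergence; Jackson operator

## 1. Introduction

When little is known about a regression function, a natural procedure is to fit a polynomial to the data by least squares. Zhang, Cao and Xu [13, Theorem 1] bounded the error of such a fit explicitly in terms of the sample size, the degree and the error of the Jackson operator. Our purpose is to prove their bound as simply as possible.

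Bounds of this kind are usually obtained by applying an exponential inequality at every point of a finite net (see [3,9,13]). The simplest earlier treatments known to us also use nets. Mehta [10] treats the unpenalized estimator by passing from exp-concavity to the central condition. Yang, Li and Zhang [12] allow a convex penalty and use a Bernstein inequality for random vectors. Local Rademacher complexities or chaining remove the factor $\log n$, at the price of deeper tools (see [6,11]). We work instead with the derivative of the empirical risk, whose exponential moment can be bounded directly.

Let $(x,y)$ be a random pair with $x\in X=[-1,1]$ and $|y|\le M$, where $M>0$. Write $\mu$ for the distribution of $x$ and $m(x)=\mathbf E(y\mid x)$ for the regression function, with $|m|\le M$ on $X$. Given independent copies $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ of $(x,y)$, put
$$\mathcal E(f)=\mathbf E(f(x)-y)^2,\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2 .$$
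Conditioning on $x$ gives
$$\mathcal E(f)-\mathcal E(m)=\int_X(f-m)^2\,d\mu. \tag{1}$$

Let $\mathcal H_d$ be the space of polynomials of degree at most $d$, and let $a(f)\in\mathbb R^{d+1}$ be the coefficient vector of $f\in\mathcal H_d$. For a constant $C^*\ge0$, the hypothesis space and the estimator are
$$\mathcal F_d=\{f\in\mathcal H_d:\|f\|_\infty\le M+C^*\},\qquad f_{\mathbf z}=\arg\min_{f\in\mathcal F_d}\{\mathcal E_{\mathbf z}(f)+\lambda\|a(f)\|_2^2\}, \tag{2}$$
where $\|\cdot\|_\infty$ is the supremum norm on $X$. We write $B=2M+C^*$, so that $|y-f(x)|\le B$ for all $f\in\mathcal F_d$.

Let $Q_dm\in\mathcal H_d$ be the image of $m$ under the Jackson operator of order $k$, recalled in Section 2. In [13], $C^*=CC_k$ serves as the constant in Jackson's estimate
$$\|Q_dm-m\|_\infty\le C^*(d+1)^{-k}, \tag{3}$$
and the radius in (2) is chosen so that
$$Q_dm\in\mathcal F_d. \tag{4}$$
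We keep (4) as the standing convention on $C^*$. It is the only property of $C^*$ needed for Theorem 1. It is verified in Section 2, and Section 3 shows that the bound of [13] can fail without it.

**Theorem 1.** *Let $n\ge1$ and $d\ge0$, let $\mathcal F_d$ be as in (2) and (4), and take $\lambda=1/\big(n(1+\|a(Q_dm)\|_2^2)\big)$. For each $0<\delta<1$, with confidence $1-\delta$,*
$$\mathcal E(f_{\mathbf z})-\mathcal E(m)\le\frac{2B^2(d+1)\log(8n)}{n}+\frac{2B^2\log\frac e\delta}{n}+\int_X(Q_dm-m)^2d\mu+\frac1{2n}. \tag{5}$$
*In particular, the bound of [13, Theorem 1] holds:*
$$\mathcal E(f_{\mathbf z})-\mathcal E(m)\le\frac{128B^2(d+1)\log\frac{32nB^2}{M^2}}{9n}+\frac{88B^2\log\frac4\delta}{9n}+2\int_X(Q_dm-m)^2d\mu+\frac3n. \tag{6}$$

A suitable choice of degree gives the rate of convergence in [13, Corollary 1].

**Corollary 1.** *Suppose that (3) holds for all $d$, with $C^*>0$. Take $\lambda$ as in Theorem 1 and*
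$$d=\left\lfloor\left(\frac{(C^*)^2n}{2B^2\log(8n)}\right)^{1/(2k+1)}\right\rfloor .$$
*For each $0<\delta<1$, with confidence $1-\delta$,*
$$\mathcal E(f_{\mathbf z})-\mathcal E(m)\le2(C^*)^{2/(2k+1)}\left(\frac{2B^2\log(8n)}n\right)^{2k/(2k+1)}+\frac{2B^2\log\frac{8en}\delta}n+\frac1{2n}.$$

Two ideas in the proof are borrowed. The first is to bound an integral over a convex set from below by restricting it to a shrunken copy of the set. This comes from Blum and Kalai [2] (see also [5]). The closest use we know is by Lee, Yun and Jun [8], who apply it to likelihood ratios, with a Lipschitz estimate, to build confidence sets. Averages of exponential moments are also the basis of the PAC-Bayesian analysis of least squares (see [1]). The second idea is to start from the first order optimality condition, as in [7,12]. What we add is the functional (7) and its exponential moment bound (9), which let these two ideas give the theorem directly.

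Section 2 recalls the Jackson operator, and Section 3 contains the example. Theorem 1 and Corollary 1 are proved in Section 4, which can be read now. Conclusions are drawn in Section 5.

## 2. Approximation by the Jackson operator

The material of this section is classical (see [4, Chapter 7]). We include the proofs so that no lemma of [13] is needed.

Fix positive integers $k$ and $r$, and put $q=\lfloor d/r\rfloor+1$. The Jackson kernel is
$$K(t)=\frac{D(t)^{2r}}{\int_{-\pi}^{\pi}D(s)^{2r}ds},\qquad D(t)=\left|\frac{\sin(qt/2)}{\sin(t/2)}\right|.$$
With $G(\theta)=m(\cos\theta)$, define
$$(Q_dm)(\cos\theta)=\sum_{j=1}^k(-1)^{j+1}\binom kj\int_{-\pi}^{\pi}K(t)G(\theta+jt)\,dt .$$
Theorem 1 does not depend on the choice of $r$.

**Lemma 1.** *We have $Q_dm\in\mathcal H_d$ and $\|Q_dm\|_\infty\le(2^k-1)M$.*

**Proof.** Since $D(t)^2=|\sum_{l=0}^{q-1}e^{ilt}|^2$, the kernel $K$ is a cosine polynomial of degree $r(q-1)\le d$. The $j$-th integral above is even and $2\pi$-periodic in $\theta$. It is continuous, because it equals $\int_{-\pi}^{\pi}K(t-\theta/j)G(jt)\,dt$. Its $l$-th Fourier coefficient is $\widehat G(l)\int_{-\pi}^{\pi}K(t)e^{iljt}dt$, which vanishes for $|l|>d$. Hence it is a polynomial of degree at most $d$ in $\cos\theta$. The norm bound holds because $K$ is nonnegative with integral $1$. □

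Thus (4) requires no smoothness when $C^*\ge(2^k-2)M$, and it always holds for $k=1$. For smooth functions it follows from the next proposition, in which
$$\Delta_t^kG(\theta)=\sum_{j=0}^k(-1)^{k-j}\binom kjG(\theta+jt).$$

**Proposition 1.** *Let $k\le2r-2$, and suppose that $|\Delta_t^kG(\theta)|\le C|t|^k$ for all $\theta$ and $t$. Then (3) and (4) hold for every $d$, with $C^*=CC_k$ and $C_k=2(\pi/2)^{2r}(\pi r)^k$.*

If $m^{(k)}$ is continuous, and in particular if it is Lipschitz as in [13], the hypothesis on $G$ holds for every $C\ge\sup|G^{(k)}|$.

**Proof.** We have $D(t)\le\min(q,\pi/|t|)$ for $|t|\le\pi$, and $D(t)\ge2q/\pi$ for $|t|\le\pi/q$. Substituting $t=\pi s/q$ and using $rq\ge d+1$, we get
$$\int_{-\pi}^{\pi}|t|^kK(t)\,dt\le\Big(\frac\pi2\Big)^{2r}\Big(\frac\pi q\Big)^k\int_0^\infty s^k\min(1,s^{-2r})\,ds\le\frac{C_k}{(d+1)^k}.$$
Since $|(m-Q_dm)(\cos\theta)|=\left|\int_{-\pi}^{\pi}K(t)\Delta_t^kG(\theta)\,dt\right|$, this proves (3). Lemma 1 and the triangle inequality then give (4). □

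## 3. Applying to an explicit example

We show that (4) cannot be dropped, even for the weaker bound (6). Take $k=4$, $r=d=3$, $M=5$ and
$$m(x)=9x^2-4x^4,$$
so that $0\le m\le5$ on $X$. Let $x$ be uniform on $\{0,\pm\sqrt3/2\}$ and let $y=m(x)$. Here
$$K(t)=\frac{10+15\cos t+6\cos2t+\cos3t}{20\pi},\qquad G(\theta)=3+\tfrac52\cos2\theta-\tfrac12\cos4\theta .$$
The operator multiplies $1$, $\cos2\theta$ and $\cos4\theta$ by $1$, $6/5$ and $0$ respectively. Hence $(Q_3m)(x)=6x^2$. This agrees with $m$ on the support of $\mu$, so the right side of (6) tends to $0$ as $n\to\infty$.

Any member of $\mathcal H_3$ that agrees with $m$ at these three points has even part $6x^2$, and therefore has supremum norm at least $6$. If $C^*<1$, the compact set $\mathcal F_3$ contains no such polynomial. The left side of (6) then stays above a positive constant, and (6) fails for large $n$.

In this example every $C>0$ is a Lipschitz constant of $m^{(4)}$. So the number $C$ in $C^*=CC_k$ cannot be read as an arbitrary Lipschitz constant of $m^{(k)}$. It must be large enough for (4), which the argument in [13] also uses. Proposition 1 provides such a value.

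## 4. Proof of Theorem 1

Fix $g\in\mathcal F_d$, not depending on the sample. For $f\in\mathcal F_d$ define
$$\Phi(f)=\mathcal E(f)-\mathcal E(g)+\frac2n\sum_{i=1}^n\big(y_i-f(x_i)\big)\big(f(x_i)-g(x_i)\big). \tag{7}$$
The last term is the derivative of $\mathcal E_{\mathbf z}$ at $f$ in the direction $g-f$. Since $\mathcal F_d$ is convex, the objective in (2) has a nonnegative derivative at $f_{\mathbf z}$ in the direction $g-f_{\mathbf z}$. Therefore
$$\mathcal E(f_{\mathbf z})-\mathcal E(g)\le\Phi(f_{\mathbf z})+2\lambda\langle a(f_{\mathbf z}),a(g)-a(f_{\mathbf z})\rangle\le\Phi(f_{\mathbf z})+\frac\lambda2\|a(g)\|_2^2, \tag{8}$$
where the second step follows from $\|a(g)-2a(f_{\mathbf z})\|_2^2\ge0$. To bound $\Phi$ we use one inequality between real numbers.

**Lemma 2.** *For $u,v\in[-B,B]$,*
$$\exp\left(\frac{u(v-u)}{B^2}\right)\le1+\frac{v^2-u^2}{2B^2}.$$

**Proof.** Fix $u$, and let $\varphi(v)$ be the logarithm of the right side. On $[-B,B]$,
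$$\varphi''(v)=\frac{2(2B^2-u^2-v^2)}{(2B^2-u^2+v^2)^2}\ge0 .$$
So $\varphi$ lies above its tangent line at $v=u$, which is $u(v-u)/B^2$. □

**Theorem 2.** *For each $0<\delta<1$, with confidence $1-\delta$, all $f\in\mathcal F_d$ satisfy*
$$\Phi(f)\le\frac{2B^2}n\Big((d+1)\log(8n)+\log\frac e\delta\Big).$$

**Proof.** Put $\beta=n/(2B^2)$. For fixed $f$, let $u=y-f(x)$ and $v=y-g(x)$. By independence, Lemma 2 and $1+s\le e^s$,
$$\mathbf E\,e^{\beta\Phi(f)}\le e^{\beta(\mathcal E(f)-\mathcal E(g))}\left(1+\frac{\mathcal E(g)-\mathcal E(f)}{2B^2}\right)^n\le1. \tag{9}$$
In the coordinates $a(f)$, the set $\mathcal F_d$ is a ball for a norm on $\mathbb R^{d+1}$. Let $\nu$ be the uniform probability measure on it. By (9), Fubini's theorem and Markov's inequality, with confidence $1-\delta$,
$$\int_{\mathcal F_d}e^{\beta\Phi}\,d\nu\le\frac1\delta. \tag{10}$$

Suppose that (10) holds. Take any $f\in\mathcal F_d$, and put $\tau=1/(8n)$ and $S=(1-\tau)f+\tau\mathcal F_d$. Then $S\subset\mathcal F_d$ and $\nu(S)=\tau^{d+1}$. For $u,v\in[-B,B]$, the derivatives of $u^2$ and $2u(v-u)$ with respect to $u$ are at most $2B$ and $6B$ in absolute value. Since $\mathcal F_d$ has diameter at most $2B$, every $h\in S$ satisfies
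$$|\Phi(h)-\Phi(f)|\le8B\|h-f\|_\infty\le16B^2\tau=1/\beta .$$
Restricting the integral in (10) to $S$ gives $\tau^{d+1}e^{\beta\Phi(f)-1}\le1/\delta$. Taking logarithms proves the claim. □

**Proof of Theorem 1.** By (4) we may take $g=Q_dm$, and then $\lambda\|a(g)\|_2^2\le1/n$. Insert Theorem 2 into (8) and add $\mathcal E(g)-\mathcal E(m)$ to both sides. By (1), the result is (5). Since $B\ge2M$, each term on the right of (5) is at most the corresponding term of (6). □

**Proof of Corollary 1.** Put $\varepsilon=2B^2\log(8n)/n$ and $N=((C^*)^2/\varepsilon)^{1/(2k+1)}$, so that $d\le N<d+1$. The first term on the right of (5) is at most $\varepsilon N+\varepsilon$. By (3), the third is at most $(C^*)^2N^{-2k}=\varepsilon N$. Adding the four terms gives the stated bound. □

## 5. Conclusions

The bound of [13] has been derived, with smaller constants, from the optimality condition (8), Lemma 2 and the single event (10). The saving comes from using the derivative of the empirical risk. The functional $\Phi(f)$ has mean $-\int_X(f-g)^2d\mu$ for every comparison function $g$, and (9) shows that this negative mean absorbs its fluctuations. There is thus no need to compare a variance with an excess risk, to introduce the best function in $\mathcal F_d$, or to estimate the sample error of $Q_dm$ separately. Theorem 2 uses no special property of polynomials, and it holds for the ball of radius $M+C^*$ in any $(d+1)$-dimensional space of bounded measurable functions.
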